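# A Polyhedral Separation Method for Solving Linear Two-Level Programs of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimistic linear two-level programs with rational data and a bounded constraint region, in which the leader acts on the follower's constraints through a matrix of fixed rank $r\ge1$. Tuy, Migdalas and Värbrand reduced such programs to dimension $r+1$ and gave a branch and bound algorithm that converges in the limit. We give an exact method whose work is governed by the smallest polyhedral certificate of optimality in that space. If this certificate has $\nu$ inequalities and the input has length $L$, the method takes expected time $\nu^{\lceil r/2\rceil}L^{O(1)}$, with constants depending on $r$. A deterministic variant is polynomial in $\nu$ and $L$. When the linear relaxation is not exact, $\nu$ is at most $r+1$ times the number of cones in any terminating run of the earlier algorithm. Under the randomized strong exponential time hypothesis, the exponent $\lceil r/2\rceil$ cannot be lowered for any $r$.

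**Key words.** Linear two-level program, global optimization, outer approximation, nested polyhedra, optimality certificate, randomized algorithm.

## 1. Introduction

In a linear two-level program a leader chooses a vector, and a follower answers by solving a linear program that depends on it. The leader's problem is nonconvex, but the nonconvexity often lies in a space of small dimension.

Finite methods have long been available. They include vertex enumeration [6], branching on complementarity conditions [4, 16] and polyhedral annexation [25]. The general bounds known for such methods count vertices, bases or linear pieces of the follower's value function. Murty [23] showed that there can be exponentially many pieces even with one parameter.

The problem is polynomial if the follower has a fixed number of variables (Deng [13]) or of constraints (Ketkov and Prokopyev [18]). Buchheim and Duer [9] recently determined its parameterized complexity for these quantities. Sugishita and Carvalho [24] proved NP-completeness with a single leader variable. Unless P = NP, small dimension alone therefore cannot give a polynomial algorithm, and a useful bound must reflect the difficulty of the instance.

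Tuy, Migdalas and Värbrand [26] turned the problem into a quasiconcave minimization in dimension $r+1$, where $r$ is the rank of the leader's matrix in the follower's constraints. Their convergence theorems say that, if their conical algorithm does not stop, its cluster points are optimal. They give no bound on the number of cones, which depends on the subdivision rule. This raises the question whether one algorithm can be guaranteed to come within a polynomial of the best possible run.

The problem is

$$
\textbf{[P]}\qquad \min_{x\ge0}\ c_1^Tx+d_1^Ty\quad\text{s.t.}\quad A_1x+B_1y\le g_1,\quad y\text{ solves }\mathbf{R(x)},
$$

$$
\textbf{[R(x)]}\qquad \min_{y\ge0}\ d_2^Ty\quad\text{s.t.}\quad A_2x+B_2y\le g_2 ,
$$

where ties are resolved in the leader's favour. Put $u=(x,y)$ and $c=(c_1,d_1)$, and let $D$ be the set of $u\ge0$ satisfying both groups of inequalities. Throughout, the data are rational with encoding length $L$, the set $D$ is nonempty and bounded (as in [26]), and $r=\operatorname{rank}A_2\ge1$ is fixed. Constants hidden in $O(\cdot)$, including those in exponents, may depend on $r$. We write

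$$h=\lceil r/2\rceil .$$

We answer the question affirmatively. In Section 2 we define a number $\nu$, the size of the smallest polyhedral certificate in dimension $r+1$, and compare it with the trees of [26]. Theorem 2 solves (P) exactly in expected time $\nu^hL^{O(1)}$, without knowledge of $\nu$. Theorem 3 shows that the exponent $h$ is optimal under the randomized strong exponential time hypothesis. When the follower's value function is finite, $\nu$ is at most its number of linear pieces, and it can be exponentially smaller. We know of no earlier bound of this kind for general fixed rank.

The closest earlier work concerns placing a polytope with few facets between two nested polytopes. Mitchell and Suri [21] treated this as a set covering problem, and observed that little is lost by using only facets of the inner polytope. We use both ideas. Clarkson [11] and Brönnimann and Goodrich [8] improved the approximation factor by reweighting, and Elbassioni [14] extended reweighting to infinite range spaces by means of volumes. The polynomial bounds for nested polytopes in those papers refer to explicitly listed polytopes. Here both sets are projections, which may have exponentially many vertices and facets, and their boundaries touch. Propositions 5 and 6 deal with this situation and give the sharp exponent.

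## 2. The Equivalent Separation Problem

Write $A_2=GH$, where $H$ consists of $r$ independent rows of $A_2$. Define

$$
\pi(u)=(Hx,\ d_2^Ty)\in R^{r+1},
$$

$$
E=\{(\xi,\eta):\ G\xi+B_2y\le g_2,\ d_2^Ty\le\eta\ \text{ for some }y\ge0\}.
$$

The polyhedron $E$ is the epigraph of the follower's value function, and $\pi(D)\subset E$. Let $\Gamma$ be the set of $(\xi,\eta)\in E$ such that $(\xi,\eta')\notin E$ for all $\eta'<\eta$. Then $u$ is feasible for (P) exactly when $u\in D$ and $\pi(u)\in\Gamma$. Membership in $E$ or in $\Gamma$ is decided by one linear program.

Let $\alpha^*$ be the optimal value of (P), with $\alpha^*=+\infty$ if (P) is infeasible. Let $\alpha_0$ and $\alpha_1$ be the minimum and the maximum of $c^Tu$ on $D$.

PROPOSITION 1. *If a convex set $F\subset E$ has a relative interior point in $\Gamma$, then $F\subset\Gamma$. If (P) is feasible, some vertex of $D$ is optimal.*

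*Proof.* Let $z\in\Gamma$ be the given point and let $z'\in F$. Then $z=\theta z'+(1-\theta)z''$ for some $z''\in F$ and $0<\theta\le1$. If the last coordinate of $z'$ could be lowered within $E$, so could that of $z$. Hence $z'\in\Gamma$. Applied to the images of the faces of $D$, this shows that the feasible set of (P) is a union of faces of $D$. □

For a level $\alpha\ge\alpha_0$ put

$$K_\alpha=\pi(\{u\in D:\ c^Tu\le\alpha\}).$$

A *separator at level $\alpha$* is a polyhedron $Q$ with

$$K_\alpha\subset Q\subset E .$$

Let $\nu(\alpha)$ be the least positive integer such that some separator is defined by at most that many linear inequalities. This is a nondecreasing function of $\alpha$, and it does not depend on the choice of $H$. We set

$$\nu=\nu(\alpha^*).$$

Both $E$ and $K_\alpha$ are separators. The next theorem shows that any bounded separator, once cut into simplices, settles the problem at its level.

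THEOREM 1. *Suppose that $s$ simplices contained in $E$ cover $K_\alpha$. Then at most $2^{r+3}s$ linear programs suffice to decide whether $\alpha^*\le\alpha$ and, if so, to find a global optimal solution of (P). Here $\alpha$ is finite.*

*Proof.* Each simplex has fewer than $2^{r+2}$ nonempty faces. For every such face $F$, test whether its barycentre lies in $\Gamma$. If it does, solve

$$\min\{c^Tu:\ u\in D,\ \pi(u)\in F\}.\tag{1}$$

By Proposition 1, all feasible points of (1) are feasible for (P).

Suppose $\alpha^*\le\alpha$ and let $u^*$ be optimal. Then $\pi(u^*)$ lies in the relative interior of one of the faces $F$. By Proposition 1 this face passes the test, and (1) has value $\alpha^*$. Thus $\alpha^*\le\alpha$ exactly when the least value found is at most $\alpha$, and the corresponding point is then optimal. □

We now compare $\nu$ with the work done in [26]. Let $u^0$ minimize $c^Tu$ on $D$, and let $z^0=\pi(u^0)$. In our coordinates, and up to an additive constant, that paper minimizes the quasiconcave function

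$$f(v)=\inf\{c^Tu:\ u\in D,\ \langle v,\pi(u)-z^0\rangle\ge1\}$$

over the polar set $E^\circ=\{v:\langle v,z-z^0\rangle\le1\ \text{for all }z\in E\}$. Lower bounds are obtained by enclosing parts of $E^\circ$ in convex hulls of points at which $f$ has been evaluated.

PROPOSITION 2. *Let $\alpha>\alpha_0$ and $s+t\ge1$. Suppose that*

$$E^\circ\subset\operatorname{conv}\{0,v^1,\dots,v^s\}+\operatorname{cone}\{w^1,\dots,w^t\},$$

*where $f(v^i)\ge\alpha$ for all $i$, and $\langle w^j,\pi(u)-z^0\rangle\le0$ on $D$ for all $j$. Then $\nu(\alpha)\le s+t$.*

*Proof.* Let $Q$ be defined by $\langle v^i,z-z^0\rangle\le1$ and $\langle w^j,z-z^0\rangle\le0$. Every $z\in Q$ satisfies $\langle v,z-z^0\rangle\le1$ for all $v\in E^\circ$. Since $E$ is closed, convex and contains $z^0$, the bipolar theorem gives $Q\subset E$.

If $u\in D$ and $c^Tu<\alpha$, then $\pi(u)\in Q$ by the definition of $f$. Such points are dense in $\{u\in D:c^Tu\le\alpha\}$, because $\alpha>\alpha_0$. Hence $K_\alpha\subset Q$. □

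By Proposition 8 of [26], the bound for each cone rests on $r+1$ such points or directions. So if $\alpha^*>\alpha_0$ and that algorithm terminates after generating $T$ cones, under any subdivision rule, then

$$\nu\le(r+1)T.\tag{2}$$

## 3. Basic Properties of the Separation Problem

The algorithm uses only rational levels $\alpha\in[\alpha_0,\alpha_1]$ whose length is bounded by a fixed polynomial in $L$. Fix such a level and write $K=K_\alpha$.

We first find affinely independent points of $K$ that span its affine hull. This is done by repeatedly maximizing and minimizing linear functions orthogonal to the hull of the points already found. If $K$ is a point, Theorem 1 applies at once. Otherwise we identify the affine hull with $R^n$, $1\le n\le r+1$, by keeping $n$ suitable coordinates, and we replace $E$ by its intersection with that hull. From now on $K$ is a full-dimensional polytope with a known interior point $\bar z$.

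By the usual size estimates for projections of rational polyhedra, we can fix an integer $b=L^{O(1)}$, $b\ge L$, with the following property at all these levels. The facets of $K$, the set $E$ and a known cube $Q_0\supset K$ are described by inequalities with integer entries of absolute value at most $2^b$. In particular, $K$ has fewer than $2^{(b+2)(r+2)}$ facets, and $\log\nu=O(b)$.

Call a polytope *admissible* if it is obtained from $Q_0$ by adding facet inequalities of $K$.

We use three known results. In (B) and (C) the dimension $n$ is fixed.

**(A)** Let a rational polytope have a given bound on the length of its inequalities and a polynomial separation algorithm. Then linear functions can be optimized over it in polynomial time. Any rational point of it can be written in polynomial time as a convex combination of affinely independent vertices [15, Chapter 6].

**(B)** A polytope in $R^n$, given by $s$ inequalities and an interior point, can be dissected into $O(s^{\lfloor n/2\rfloor})$ full-dimensional simplices in $O(s\log s+s^{\lfloor n/2\rfloor})$ operations. The simplices have disjoint interiors and are spanned by vertices of the polytope. This is the convex hull algorithm of [10] followed by the bottom-vertex triangulation [19].

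**(C)** Given $m$ points in $R^n$, one can list index sets of size at most $k$, including every such set that is cut out by an open halfspace, in an expected number $m^{\max(1,\lfloor n/2\rfloor)}(k\log 2m)^{O(1)}$ of operations. By duality this is the construction of the levels $0,\dots,k$ of a hyperplane arrangement, from above and from below. See [12] for their size, [22] for the algorithm, and also [1] for $n\le3$.

Degenerate inputs are handled by symbolic perturbation. In (B), relax the right-hand sides, pass to the limit and discard flat simplices. In (C), a set cut out by an open halfspace is also cut out by a hyperplane through none of the points, so it survives a perturbation of the points. Note that $\max(1,\lfloor n/2\rfloor)\le h$.

Call a finite set of points *removable* if one inequality valid for $K$ is violated by all its members.

PROPOSITION 3. *One can decide in polynomial time whether a finite set $Y$ of rational points is removable. If it is, one can find at most $r+2$ facet inequalities of $K$ such that every point of $Y$ violates one of them.*

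*Proof.* The vertices of the polytope $K^\circ=\{v:\langle v,z-\bar z\rangle\le1\text{ on }K\}$ correspond to the facets of $K$. Separation for $K^\circ$ is a linear program over $\{u\in D:c^Tu\le\alpha\}$. By (A) we can maximize $\tau$ subject to

$$v\in K^\circ,\qquad 0\le\tau\le2,\qquad \tau\le\langle v,z-\bar z\rangle\quad(z\in Y).$$

The set $Y$ is removable exactly when the maximum exceeds 1. In that case write the optimal $v$ as a convex combination of at most $n+1$ vertices of $K^\circ$. Each $z\in Y$ violates the inequality belonging to one of them. □

PROPOSITION 4. *There is an integer $\Lambda=O(b)$ such that $\operatorname{vol}Q_0\le2^\Lambda$, and such that every admissible $Q\not\subset E$ satisfies $\operatorname{vol}(Q\setminus E)\ge2^{-\Lambda}$.*

*Proof.* The first bound is clear. For the second, take an inequality of $E$ that is violated somewhere on $Q$, and intersect $Q$ with the reverse closed halfspace. The result is a full-dimensional polytope whose interior misses $E$. By Cramer's rule, the coordinates of each of its vertices have a common denominator at most $n!\,2^{bn}$. Any $n+1$ affinely independent vertices therefore span a volume of at least $1/\big(n!\,(n!\,2^{bn})^{n+1}\big)$. □

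## 4. Outline of the Solution Method

We shrink an admissible polytope $Q$ until it lies in $E$, and we measure progress by the volume of $Q\setminus E$. Given a guess $N\ge\nu(\alpha)$, one pass adds $N$ times a logarithmic factor of new inequalities. With high probability it removes a fixed fraction of that volume. By Proposition 4, $O(b)$ passes are then enough.

A pass has three parts:

- representing the thin, nonconvex set $Q\setminus E$ by weighted test points;
- cutting off most of a given list of points with few inequalities;
- choosing that list at random, so that the same inequalities cut off most of the weight.

We put

$$\varepsilon=\tfrac18\,24^{-(r+2)} .$$

### 4.1. GENERATING THE TEST POINTS

Let $Q\not\subset E$ be admissible, and dissect it by (B). Let

$$\Omega=\{\lambda\in R^{n+1}:\ \lambda>0,\ \textstyle\sum_i\lambda_i\le1\}.$$

For a simplex $S$ of the dissection, with vertices $q_0,\dots,q_n$, define

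$$z_S(\lambda)=\frac{\sum_i\lambda_iq_i}{\sum_i\lambda_i}.$$

Let $\mu_S$ be Lebesgue measure on $R^{n+1}$ multiplied by $(n+1)!\operatorname{vol}S$. The map $z_S$ carries the restriction of $\mu_S$ to $\Omega$ to ordinary volume on $S$.

Choose $J=O(b)$ such that

$$(n+1)!\,(n+1)\,2^{4-J}\,2^{\Lambda}\le\tfrac12\,2^{-\Lambda}.\tag{3}$$

A *grid vector* is a vector $\kappa\in\{2^{-1},\dots,2^{-J}\}^{n+1}$ with $\sum_i\kappa_i\le\frac12$. Its *box* is

$$\operatorname{box}\kappa=\prod_i\big(\tfrac23\kappa_i,\ \tfrac43\kappa_i\big).$$

The boxes are pairwise disjoint and lie in $\Omega$. They play the part that Macbeath regions play in cap coverings [3].

Let $X$ be the set of pairs $(S,\kappa)$ with $z_S(\kappa)\notin E$. We regard such a pair as a *test point*, located at $z_S(\kappa)$, with weight $\mu_S(\operatorname{box}\kappa)$. If $Q$ has $s$ inequalities, $X$ is found with $O(s^hJ^{r+2})$ linear programs.

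PROPOSITION 5. *The set $X$ is nonempty. If a polytope $Q'\subset Q$ contains at most a fraction $\varepsilon$ of the weight of $X$, then*

$$\operatorname{vol}(Q'\setminus E)\le(1-\varepsilon)\operatorname{vol}(Q\setminus E).$$

*Proof.* Put $V=\operatorname{vol}(Q\setminus E)$. Suppose $z_S(\kappa)$ lies outside a closed convex set. Take an affine function $\gamma$ that is positive at this point and nonpositive on the set. The linear function $\sum_i\lambda_i\gamma(q_i)$ is positive at the centre $\kappa$ of the box. By central symmetry, at least half of the box is therefore mapped outside the set. Applying this observation to $E$ shows that $X$ has total weight at most $2V$.

Call a test point *deep* if its whole box is mapped outside $E$. We bound the weight of the deep points from below.

Let $\lambda\in\Omega$ satisfy $z_S(\lambda)\notin E$ and $\lambda_i\ge2^{4-J}$ for all $i$. Take an affine function $\gamma$ that is positive at $z_S(\lambda)$ and nonpositive on $E$. Choose powers of two

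$$
\kappa_i\in(\lambda_i/4,\ \lambda_i/2]\ \text{ if }\gamma(q_i)>0,\qquad
\kappa_i\in(\lambda_i/16,\ \lambda_i/8]\ \text{ otherwise.}
$$

Then $\kappa$ is a grid vector. For $\lambda'\in\operatorname{box}\kappa$ we have $\lambda_i'>\lambda_i/6$ in the first case and $\lambda_i'<\lambda_i/6$ in the second. Hence

$$\sum_i\lambda_i'\gamma(q_i)\ge\tfrac16\sum_i\lambda_i\gamma(q_i)>0,$$

so $(S,\kappa)$ is deep. Moreover, $\lambda$ lies in $\prod_i(0,16\kappa_i)$, whose measure is $24^{n+1}$ times that of the box.

The vectors of $\Omega$ with some coordinate below $2^{4-J}$ have Lebesgue measure at most $(n+1)2^{4-J}$. By (3) and Proposition 4, they account for volume at most $V/2$ over all simplices together. The deep points therefore weigh at least $24^{-(n+1)}V/2\ge4\varepsilon V$. In particular $X\ne\emptyset$.

The test points in $Q'$ weigh at most $2\varepsilon V$. So the deep points outside $Q'$ weigh at least $2\varepsilon V$. For each of these, the whole box is mapped into $Q\setminus E$, and at least half of it is mapped outside $Q'$. Thus a volume of at least $\varepsilon V$ is removed from $Q\setminus E$. □

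### 4.2. COVERING A LIST OF POINTS

Open halfspaces cut out up to order $m^n$ subsets of $m$ points, which is too many to examine. The next procedure examines only small subsets, but it does so in every dyadic part of the list.

PROPOSITION 6. *Let a list of $m=2^\ell$ points of length $L^{O(1)}$ be given, with $\ell\ge1$ and repetitions allowed, and let $k\ge1$. In expected time $m^h(k\ell L)^{O(1)}$ one can select at most $4\ell m/k$ removable sets of list entries such that every inequality valid for $K$ is violated by at most $k$ entries outside the selected sets.*

*Proof.* Split the index range $\{1,\dots,m\}$ repeatedly into halves, and call all resulting intervals, including the whole range, dyadic. An index is *covered* once it belongs to a selected set. Perform $\ell$ rounds of the following kind.

Let $R$ be the set of indices uncovered at the start of the round. For every dyadic interval $I$, apply (C) to the points indexed by $R\cap I$. Scan all the sets so listed. Select a set if it is removable and contains at least $k/(4\ell)$ indices that are uncovered at that moment.

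Each selection covers at least $k/(4\ell)$ new indices, which gives the bound on their number. The intervals of any one length partition the list, and $h\ge1$. The time bound therefore follows from (C) and Proposition 3.

Now fix an inequality valid for $K$. Let $A$ be the set of indices in $R$ whose points violate it, and suppose $|A|>k$. We claim that at most $|A|/2$ of them remain uncovered after the round.

Partition $A$ according to the maximal dyadic intervals $I$ with $|A\cap I|\le k$. Each of these is a half of an interval containing more than $k$ members of $A$. There are fewer than $|A|/k$ intervals of the latter kind for each of the $\ell$ possible lengths. So the partition has fewer than $2\ell|A|/k$ parts.

Every nonempty part is removable and appears in the scan. It is either selected or has fewer than $k/(4\ell)$ uncovered indices when it is scanned. Multiplying the two bounds proves the claim.

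If more than $k$ violating entries remained after $\ell$ rounds, their number would have been at least halved in every round. It would then be at most $m/2^\ell=1\le k$, a contradiction. □

### 4.3. TIGHTENING THE POLYTOPE $Q$

Let $N$ be a power of two. Put

$$k=C(b+\log_2N)^2,$$

and let $m=2^\ell$ be the least power of two with $m\ge4Nk/\varepsilon$. Since $m<8Nk/\varepsilon$, we have

$$\ell\le\big(3+\log_2(8C/\varepsilon)\big)(b+\log_2N).$$

Hence every sufficiently large integer $C$, depending only on $r$, gives

$$k\ge128(r+2)^2(b+2)\ell/\varepsilon .\tag{4}$$

Round the weight of each test point down to a power of two. This keeps all partial sums of the weights short, so that sampling can be done by binary search. Draw $m$ test points independently, with probabilities proportional to the rounded weights. Apply Proposition 6 to this list, and replace each selected set by facet inequalities as in Proposition 3. Adding these to $Q$ gives an admissible polytope $Q'$. The number of inequalities added is at most

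$$\bar s=4(r+2)\ell m/k=O(\ell N).\tag{5}$$

The following proof is the "Occam's razor" argument of [7].

PROPOSITION 7. *If $N\ge\nu(\alpha)$, then with probability at least $1-e^{-k/8}$,*

$$\operatorname{vol}(Q'\setminus E)\le(1-\varepsilon)\operatorname{vol}(Q\setminus E).$$

*Proof.* Take a separator with at most $N$ inequalities. These are valid for $K$. Every sampled point lies outside $E$ and so violates one of them. By Proposition 6, at most $Nk\le\varepsilon m/4$ sampled entries lie in $Q'$.

Consider all polytopes obtained from $Q$ by adding at most $\bar s$ facet inequalities of $K$. This family does not depend on the sample. By (4) and (5), its size is at most

$$2^{(b+2)(r+2)\bar s}\le e^{\varepsilon m/32}.$$

Suppose a member contains more than a fraction $\varepsilon/2$ of the rounded weight. By Chernoff's inequality, it contains at most $\varepsilon m/4$ sampled entries with probability at most $e^{-\varepsilon m/16}$. The probability that this happens for some member is at most $e^{-\varepsilon m/32}\le e^{-k/8}$.

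Outside that event, $Q'$ contains at most a fraction $\varepsilon/2$ of the rounded weight, and hence at most a fraction $\varepsilon$ of the true weight. Proposition 5 applies. □

## 5. The Algorithm

Put $t_{\max}=\lceil(2\Lambda+1)/\varepsilon\rceil$. The following procedure returns an optimal solution, or reports that $\alpha^*>\alpha$, or gives up.

**Procedure TEST$(\alpha,N)$**

*Step 0:* Pass to the affine hull of $K_\alpha$. If $K_\alpha$ is a point, apply Theorem 1 and return its answer. Otherwise set $Q=Q_0$ and $t=0$.

*Step 1:* Dissect $Q$ into simplices. If all their vertices lie in $E$, apply Theorem 1 and return its answer.

*Step 2:* If $t=t_{\max}$, give up.

*Step 3:* Generate the test points and construct $Q'$ as in Section 4.3. Set $Q\leftarrow Q'$ and $t\leftarrow t+1$, and go to Step 1.

The level $\alpha^*$ is unknown, and $\nu(\alpha)$ may be much larger than $\nu$ when $\alpha>\alpha^*$. The main algorithm therefore reads giving up as a sign that the level is too high.

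Fix an integer $\Delta$ of length $L^{O(1)}$ such that the value of $c^Tu$ at every vertex of $D$ has absolute value and denominator at most $\Delta$. Take $b\ge3\log_2\Delta+4$, and start with $N=1$.

**Main algorithm**

*Step 1:* Call TEST$(\alpha_1,N)$. If it returns a solution, stop. If it reports $\alpha^*>\alpha_1$, stop: (P) is infeasible. Otherwise set $[\underline\alpha,\overline\alpha]=[\alpha_0,\alpha_1]$.

*Step 2:* While $\overline\alpha-\underline\alpha\ge\Delta^{-2}$, call TEST$(\alpha,N)$ at the midpoint $\alpha$. If it returns a solution, stop. If it reports $\alpha^*>\alpha$, set $\underline\alpha\leftarrow\alpha$. If it gives up, set $\overline\alpha\leftarrow\alpha$.

*Step 3:* The interval now contains at most one fraction with denominator at most $\Delta$. Search for it by continued fractions. If it exists, call TEST at that level, and stop if a solution is returned.

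*Step 4:* Set $N\leftarrow2N$ and go to Step 1.

We call the work done for one value of $N$ a *stage*. A stage makes at most $b$ calls of TEST, all at levels of length $L^{O(1)}$.

## 6. Convergence

PROPOSITION 8. *TEST$(\alpha,N)$ never returns a false answer, and its expected time is $N^h(L+\log N)^{O(1)}$. If $N\ge\nu(\alpha)$, it gives up with probability at most $t_{\max}e^{-k/8}$.*

*Proof.* We always have $K\subset Q$, and Step 1 returns an answer only if $Q\subset E$. So the answers are correct by Theorem 1.

There are $O(b)$ passes, and by (5) the polytope $Q$ has $O(b\ell N)$ inequalities. Each of them belongs to $Q_0$ or defines a facet of $K$, and is stored with coprime integer entries. Vertices, test points and weights therefore have length $L^{O(1)}$ in every pass. The time bound follows from (B), Section 4.1, Proposition 6 and Theorem 1.

Suppose that the conclusion of Proposition 7 holds in each of $t_{\max}$ passes. Then

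$$\operatorname{vol}(Q\setminus E)\le2^\Lambda e^{-(2\Lambda+1)}<2^{-\Lambda}.$$

By Proposition 4 we have $Q\subset E$, so Step 1 returns an answer. A union bound over the passes completes the proof. □

THEOREM 2. *Fix $r\ge1$. Let (P) have rational data of length $L$, a nonempty bounded region $D$, and $\operatorname{rank}A_2=r$.*

*(i) The algorithm stops with probability one. Whenever it stops, it returns an exact global optimal solution or correctly reports infeasibility. Its expected running time is*

$$\nu^{\lceil r/2\rceil}L^{O(1)}.$$

*(ii) A deterministic variant does the same in time $(\nu L)^{O(1)}$.*

*The constants depend on $r$.*

*Proof.* (i) Correctness follows from Proposition 8. Consider a stage with $N\ge\nu$. Every level $\alpha\le\alpha^*$ satisfies $\nu(\alpha)\le N$. The probability that some call at such a level gives up is therefore at most

$$b\,t_{\max}\,e^{-Cb^2/8}.$$

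Since $t_{\max}=O(b)$, we may take $C$ so large that this is at most $4^{-h}$.

Suppose that no such call gives up. If (P) is infeasible, the algorithm stops in Step 1. If (P) is feasible, then $\alpha^*\in[\underline\alpha,\overline\alpha]$ throughout Step 2, because giving up at $\alpha$ implies $\alpha>\alpha^*$. By Proposition 1, $\alpha^*$ has denominator at most $\Delta$. Unless the algorithm has already stopped, Step 3 therefore calls TEST$(\alpha^*,N)$, which returns an optimal solution.

Let $N_0<2\nu$ be the first power of two that is at least $\nu$. The stages up to $N_0$ take expected time $\nu^hL^{O(1)}$, since $\log\nu=L^{O(1)}$. The stage $2^jN_0$ is reached with probability at most $4^{-hj}$. The later stages thus contribute at most

$$\sum_{j\ge1}4^{-hj}(2^{j}N_0)^h(L+j)^{O(1)}=\nu^hL^{O(1)} .$$

(ii) Change Step 3 of TEST as follows. List all subsets of $X$ cut out by open halfspaces, which takes polynomial time in fixed dimension, and keep the removable ones. Cover $X$ by the greedy rule, and give up if more than $N(1+\ln|X|)$ sets are used. Otherwise add the inequalities supplied by Proposition 3.

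If $N\ge\nu(\alpha)$, some $N$ of the listed sets cover $X$. Each greedy choice then covers at least a fraction $1/N$ of the remaining points, so the limit is respected. All test points are cut off, and Proposition 5 applies in every pass. Hence TEST does not give up, and the main algorithm stops with $N<2\nu$.

An admissible polytope has at most $2^{O(b)}$ distinct inequalities, so $\ln|X|=O(b)$. Thus $Q$ never has more than $O(b^2N)$ inequalities, and all steps are polynomial in $N$ and $L$. □

COROLLARY 1. *Under the assumptions of Theorem 2, suppose that $\alpha^*>\alpha_0$, and that the algorithm of [26] applies and terminates with $T$ cones under some subdivision rule. Then the algorithm of Section 5 solves (P) in expected time $T^{\lceil r/2\rceil}L^{O(1)}$, without knowing that rule.*

*Proof.* Combine Theorem 2 with (2). □

REMARK. For $r=1$ and $r=2$ these bounds are linear in $\nu$ and in $T$. The constants are large, and we make no claim about practical speed. The comparison concerns certificates in dimension $r+1$. It does not cover trees that branch on complementarity conditions in the full space.

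## 7. Illustrative Examples

We first show that $\nu$ can be exponentially smaller than the number of linear pieces, and then that the exponent in Theorem 2(i) is optimal. In this section $k\ge2$ is a new parameter.

Both examples use a deformed cube whose vertices all appear in a planar projection. Such constructions are well known [2, 5]. Let $Z\subset R^k$ be given by

$$-w_l\le a_l\le w_l,\qquad w_l=a_{l-1}+2^{l-1}\qquad(l=1,\dots,k),$$

where $a_0=0$. Define the affine function

$$\theta(a)=\sum_{l=1}^k\big(2^la_{l-1}+4^{l-1}\big).$$

LEMMA 1. *The polytope $Z$ has $2^k$ vertices, one for each choice of signs in $a_l=\pm w_l$. The map $a\mapsto(a_k,\theta(a))$ sends them to distinct points of the parabola $\{(t,t^2)\}$. On $Z\times Z$ the function*

$$\rho(a,a')=\theta(a)-2a_ka_k'+\theta(a')$$

*is nonnegative, and it vanishes exactly when $a=a'$ is a vertex.*

*Proof.* Induction gives $|a_l|\le2^l-1$ and $w_l\ge1$ on $Z$. The two inequalities for $a_l$ are therefore never tight together, and this gives the description of the vertices.

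At a vertex, $a_l^2-a_{l-1}^2=2^la_{l-1}+4^{l-1}$, so $\theta(a)=a_k^2$. The vertex is recovered from $a_k$ by $a_{l-1}=|a_l|-2^{l-1}$.

Finally, $\rho$ is affine in each argument and equals $(a_k-a_k')^2$ on pairs of vertices. Writing $a$ and $a'$ as convex combinations of vertices proves the last assertion. □

Let $\Pi$ be the image of $Z$ under this map. It is a polygon with $2^k$ edges, and $0\le\theta\le4^k$ on $Z$.

For the first example, let the follower minimize $\theta(a)$ subject to $a\in Z$ and $a_k=\xi$. Here and below, variables are translated so as to be nonnegative. We have $r=1$, and the value function has $2^k-1$ linear pieces. Suppose the leader's constraints, however complicated, confine $(\xi,\theta(a))$ to a triangle contained in $\Pi$. Then $\nu\le3$, and Theorem 2 gives polynomial time even if the triangle is not known.

The *randomized strong exponential time hypothesis* (cf. [17]) implies that, for every $\delta>0$, no bounded-error algorithm decides satisfiability of CNF formulas with $v$ variables in time $2^{(1-\delta)v}$ times a polynomial in the length of the formula. The next proof encodes many bits in one variable, as do Matsui [20] and Sugishita and Carvalho [24]. It combines this with the standard splitting of the Boolean variables into groups [27].

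THEOREM 3. *Fix $r\ge1$ and $0<\delta<h=\lceil r/2\rceil$. Under the randomized strong exponential time hypothesis, no algorithm solves all instances of (P) with rational data, $\operatorname{rank}A_2=r$ and nonempty bounded $D$ in expected time $\nu^{h-\delta}L^{O(1)}$.*

*Proof.* Take a CNF formula. After adding a bounded number of unused variables, we may index its variables by pairs $(j,l)$ with $1\le j\le h$ and $1\le l\le k$.

Let $W$ be the polytope of all $\omega=(a'^1,\dots,a'^h,\beta)$ satisfying

$$
0\le\beta_{jl}\le1,\qquad -w_l(a'^j)+\beta_{jl}\le a'^j_l\le w_l(a'^j)-(1-\beta_{jl}),
$$

together with one inequality for each clause. That inequality requires the sum of the clause's literals, written as $\beta_{jl}$ or $1-\beta_{jl}$, to be at least 1.

Each $a'^j$ then lies in $Z$. The equality $a'^j_l=w_l$ forces $\beta_{jl}=1$, and $a'^j_l=-w_l$ forces $\beta_{jl}=0$. In both cases the other inequality holds, since $w_l\ge1$. So the formula is satisfiable exactly when $W$ has a point in which every $a'^j$ is a vertex of $Z$. If $W$ is empty, we answer "unsatisfiable".

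Otherwise write $W=\{\omega:M\omega\le g\}$, and for $t\in R^h$ put

$$\Phi(t)=\max_{\omega\in W}\ \sum_{j=1}^h\big(2t_ja'^j_k-\theta(a'^j)\big).$$

The objective has the form $(Ft+f_0)^T\omega+\gamma_0$, where $F$ has rank $h$. By duality,

$$\Phi(t)=\gamma_0+\min\{g^T\mu:\ M^T\mu=Ft+f_0,\ \mu\ge0\}.$$

The leader chooses $a^1,\dots,a^h\in Z$. Write $t_j=a^j_k$ and $s_j=\theta(a^j)$. The follower solves

$$
\min_{\mu,\zeta\ge0}\ \eta=g^T\mu+\sum_{j<h}\zeta_j
\quad\text{s.t.}\quad M^T\mu=Ft+f_0,\quad \zeta_j\ge4^k-s_j\ \ (j<h).
$$

The leader has objective zero and imposes the coupling constraint

$$\eta=s_h-\gamma_0+(h-1)4^k.\tag{6}$$

The leader also imposes upper bounds of polynomial length on $\mu$ and $\zeta$, large enough to admit every basic solution of the follower for every $(a^1,\dots,a^h)\in Z^h$. This makes $D$ bounded.

The right-hand side of (6) exceeds the follower's optimal value by

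$$\sum_{j=1}^hs_j-\Phi(t)=\min_{\omega\in W}\sum_{j=1}^h\rho(a^j,a'^j)\ge0.\tag{7}$$

By Lemma 1, the leader can make (7) vanish exactly when the formula is satisfiable. Thus (P) is feasible exactly in that case. If $D$ is empty, we again answer "unsatisfiable".

The leader enters the follower's constraints through $t_1,\dots,t_h$ and $s_1,\dots,s_{h-1}$. Their linear parts are independent and $F$ has rank $h$, so $\operatorname{rank}A_2=2h-1$. Use (6) to regard $(t_1,s_1,\dots,t_h,s_h)$ as affine coordinates on $R^{2h}$. Then $\pi(D)\subset\Pi^h$, and (7) gives $\Pi^h\subset E$. So $\Pi^h$ is a separator at every level, with $h2^k$ inequalities. This settles the construction for odd $r$.

For even $r$, add a leader variable $x'\in[0,1]$ and the follower constraint $-x'\le0$. The rank becomes $2h$, and the separator needs one more inequality.

In both cases $\nu\le h2^k+1$, and $L$ is polynomial in the length of the formula. The supposed algorithm would decide a formula with $hk$ variables in expected time $2^{(1-\delta/h)hk}$ times a polynomial. Stopping it at three times this bound gives a bounded-error algorithm, contrary to the hypothesis. □
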